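\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pos}{\mathbb{R}^{\mathcal{Z}}_{++}}

\begin{document}
\title{Behavioral Foundations of Matching Functions:\\ Representation and Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the matching functions that arise from man-optimal stable matching in large markets without externalities. A continuous matching function with unique equilibria arises together with all its positive multiples if and only if it is a limit of rescaled expected marriage tables of markets with Poisson populations. We assume neither separability, nor constant returns, nor independence of irrelevant alternatives. A Cobb--Douglas function qualifies exactly when it involves only own-type singles, with exponents $0<k,l\le 1\le k+l$. The proof rests on an exact result. In a finite market with logit tastes over arbitrary latent roles and boundedly many contracts per pair of roles, the man-optimal marriage table has the same distribution as the extremal equilibrium of a random matching function. This also gives an error bound for singles that is uniform over such markets, and a central limit theorem for replicated markets that does not require homogeneity.
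\end{abstract}

\section{Introduction}

Economists and demographers predict marriages with matching functions. Chen, Choo, Galichon and Weber (2021, CCGW hereafter) observed that many models take one form. The number of marriages between types $x$ and $y$ is a function $M_{xy}(a)$ of the vector $a$ of singles, and $a$ solves the population accounting equations. Their framework allows $M_{xy}$ to have any returns to scale. It also allows $M_{xy}$ to depend on singles of all types, which relaxes the independence of irrelevant alternatives (IIA).

The case for this framework is that its matching functions describe behavior. That has been established for a small part of it. Theorem 3 of CCGW identifies the functions with constant returns and IIA with the separable logit models of Galichon, Kominers and Weber (2019), which include the function $\sqrt{a_xa_y}$ of Choo and Siow (2006). Dagsvik (2000) and Menzel (2015) derive $a_xa_y$ from independent pair-specific tastes. Mourifi\'e and Siow (2021) reach general Cobb--Douglas functions by adding peer effects. This leaves two questions. Why should the numbers of singles summarize a marriage market? And which matching functions can stable matching produce? We make three contributions.

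Our first contribution answers the second question. Call a matching function \emph{coherent} if it describes the man-optimal stable matchings of large markets whose members draw unobserved traits independently, from laws that do not vary with the population. Traits may interact in any way, but people care only about their own match. Among continuous functions with unique equilibria, we show that all positive multiples of $M$ are coherent exactly when $M$ is a limit of rescaled expected marriage tables of markets with Poisson populations (theorem \ref{thm:char}). Multiples matter because applied work treats the overall level of $M$ as a free parameter.

Our second contribution makes this condition explicit for the functions that CCGW use in their parameter-free counterfactuals. A Cobb--Douglas function qualifies if and only if
\[
M_{xy}(a)=f_{xy}\,a_x^{k_{xy}}a_y^{l_{xy}},\qquad 0<k_{xy},l_{xy}\le 1\le k_{xy}+l_{xy}.
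\]
The Choo--Siow function lies on one side of this triangle, and the Dagsvik--Menzel function is the opposite vertex. Every point of the triangle arises with no transfers and no peer effects (theorem \ref{thm:cd}). More generally, a family that remains coherent under free multiplicative parameters for every pair of types must satisfy IIA (theorem \ref{thm:restr}).

Our third contribution answers the first question, and is the main step toward the other two. We study finite markets in which people have logit tastes over latent roles, and each pair of roles has a finite list of contracts. These markets need not be separable, and their stable matchings need not maximize any surplus. We prove that the man-optimal marriage table has \emph{exactly} the law of the extremal equilibrium of a random matching function (theorem \ref{thm:exact}). The expectation of that random function predicts the numbers of singles to within $2.5\sqrt{d|n|}$ on average, for $d$ types and $|n|$ people, whatever the roles and contracts (theorem \ref{thm:bound}). When the market consists of many overlapping social circles, we obtain a central limit theorem for the whole table (theorem \ref{thm:large}). The confidence intervals of CCGW require constant returns and IIA, and this limit theorem requires neither.

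Our paper relates to three literatures. The first derives aggregate matching functions. We take the Poisson form of logit tastes from Dagsvik (1994) and Dupuy and Galichon (2014). Poisson local markets appear in Shimer (2007), and Poisson demand appears in Arnosti's (2022) model of stable matching. Angelis and Bramoull\'e (2026) derive labor matching functions from random networks under an application-and-offer protocol. In our markets every person chooses among all circles, and the intensities that govern a circle turn out to be the economy-wide numbers of singles. Obtaining a Cobb--Douglas function as a power-law mixture is an idea of Houthakker (1955).

The second literature concerns separability. Chiappori, Nguyen and Salani\'e (2026) survey it and study departures from it, largely by simulation.

The third computes exact probabilities for random matchings. Pittel (1992) and Mauras (2020) use integral formulas, going back to Knuth, for the probability that a matching is stable. Mauras treats the extremal matching through the rotations of Irving and Leather (1986). We follow that strategy. Our new step is to show that the resulting integral is unchanged when individuals of one type are merged into a single agent with several places to fill. The outcome is similar in spirit to the urn model of Buck, Chan and Robbins (2002) for random assignment.

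\medskip\noindent
\textbf{Organization of the paper.} Section \ref{sec:finite} treats finite markets and section \ref{sec:large} large ones. Section \ref{sec:char} characterizes coherent matching functions and applies the result to counterfactuals. Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Matching Function Equilibria in Finite Markets}\label{sec:finite}

Let $\X$ and $\Y$ be the finite sets of types of men and women, with $\Z=\X\cup\Y$ and $d=|\Z|$. We use one vector $a\in\Pos$ for the singles of both sexes and one vector $n$ for the populations. A \emph{table} $\mu=(\mu_{xy})$ counts marriages. Its margins are $\mu_x=\sum_y\mu_{xy}$ and $\mu_y=\sum_x\mu_{xy}$, collected in $\overline\mu=(\mu_z)_{z\in\Z}$. We write $|\cdot|$ for the $\ell_1$ norm. An equilibrium of a matching function $M:\Pos\to\mathbb{R}_+^{\X\times\Y}$ is a solution of
\begin{equation}\label{eq:mfe}
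n=a+\overline M(a).
\end{equation}
We call $M$ \emph{regular} if it is continuous and $tM$ has exactly one equilibrium for every $t>0$ and $n\in\Pos$.

\subsection{Definitions}

We begin with a general class of markets without externalities.

\begin{defn}[Sampling model]
Individuals draw traits independently, from a law that depends on their type. The traits of a man and a woman measurably determine a finite, possibly empty, list of contracts $(u,v)\in\mathbb{R}_{++}^2$, which pay him $u$ and her $v$. Singles receive zero. Almost surely, nobody is indifferent between two contracts.
\end{defn}

A matching is stable if no contract is preferred by both its parties to what they have. Unless we say otherwise, the table of a market is that of its man-optimal stable matching. The \emph{Poisson table} $P_\Sm(a)$ of a sampling model $\Sm$ is the expected table when the numbers of individuals are independent Poisson variables with means $a_z$.

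Our exact result concerns the following subclass.

\begin{defn}[Role model]
Each type $z$ has a set $\Xi_z$ of roles with a finite measure $\lambda_z$. A male role and a female role measurably determine a list of at most $K$ contracts $(U,V)\in(-\infty,B]^2$, where $K$ and $B\ge0$ are constants. Among independently drawn roles, almost surely no role gets the same payoff from two contracts.

Each individual of type $z$ holds an independent Poisson process of \emph{tickets} $(\xi,s)\in(\Xi_z\cup\{0\})\times(0,\infty)$, with intensity $(\lambda_z+\delta_0)(d\xi)\,ds$. A couple may use tickets $(\xi,s)$ and $(\xi',s')$ with a contract $(U,V)$ of $(\xi,\xi')$. They then obtain $U-\log s$ and $V-\log s'$. A single person uses his or her best ticket of role $0$ and obtains $-\log s$.
\end{defn}

A role can be a place, an activity, or a position within a group. The largest values of $-\log s$ over disjoint sets of roles are independent Gumbel variables, so tastes over roles are logit. A role model is a sampling model: take the ticket process as the trait, subtract the utility of singlehood, and keep the contracts that benefit both parties.

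We associate with a role model an auxiliary market. Draw \emph{one} ticket process for each type, and fix $a\in\Pos$. In the \emph{ticket market at $a$}, each ticket with a nonzero role is a separate agent, who ranks contracts by its own payoff. A ticket of type $x$ accepts a contract if $se^{-U}\le a_x$, and a ticket of type $y$ accepts it if $se^{-V}<a_y$. Only finitely many tickets accept anything.

Let $\hat M(a)$ be the table of this market. Let $\hat S_x(a)$ and $\hat S_y(a)$ count the tickets of role $0$ with $s\le a_x$ and $s<a_y$. Then $\E\hat S(a)=a$, and we define the \emph{matching function of the role model} by
\[
M(a)=\E\hat M(a).
\]

\subsection{Examples}\label{sec:ex}

\noindent\textbf{a) Separable logit tastes.}
Let a role specify the type of the partner, along with a label that breaks ties. Let the contracts be points of a Pareto frontier, slightly perturbed by the labels. This is the model of Galichon, Kominers and Weber (2019) with transfers on a grid.

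\medskip\noindent\textbf{b) Arbitrary preferences within a group.}
Take any sampling model $\Sm$ and $r>0$. Let roles be traits, and let $\lambda_z$ be $r$ times the law of traits. Keep the first $K$ contracts of each pair, and replace $(u,v)$ by $(\eta u/(1+u),\eta v/(1+v))$. Tickets with $s<a_z$ accept every contract, and tickets with $s>e^\eta a_z$ accept none. So the ticket market is a Poisson market of $\Sm$, unless some ticket falls between these bounds or some relevant list was cut. The probability of these exceptions vanishes locally uniformly as $\eta\to0$ and $K\to\infty$. Both tables are bounded by a Poisson variable, so
\begin{equation}\label{eq:approx}
M(a)\longrightarrow P_\Sm(ra)\quad\text{locally uniformly.}
\end{equation}

\medskip\noindent\textbf{c) Common rankings.}
In example b), let traits be uniform labels, and give each pair one contract that pays each spouse the other's label. There are no transfers, and the short side of the market marries. With one type on each side, the Poisson table is
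\[
h(a_x,a_y)=\E\min\{\mathrm{Poisson}(a_x),\mathrm{Poisson}(a_y)\},
\]
the mismatch function of Shimer (2007). It behaves like $a_xa_y$ for small arguments and like $\min(a_x,a_y)$ for large ones. With several types the Poisson table is
\[
\frac{a_x\,a_y}{|a_\X|\,|a_\Y|}\,h(|a_\X|,|a_\Y|),
\]
which has neither constant returns nor IIA.

\subsection{The Exact Representation}

The random counterpart of \eqref{eq:mfe} is
\begin{equation}\label{eq:rmfe}
n_z=\hat S_z(a)+\hat M_z(a),\qquad z\in\Z.
\end{equation}
Write $a\preceq a'$ if $a_x\le a'_x$ for all $x$ and $a_y\ge a'_y$ for all $y$.

\begin{theorem}\label{thm:exact}
Consider a role model with $n_z\ge1$ individuals of each type $z$. Almost surely, system \eqref{eq:rmfe} has a $\preceq$-least solution $\hat a$. The table of the man-optimal stable matching among the individuals has the same distribution as $\hat M(\hat a)$.
\end{theorem}
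\begin{proof} See Appendix \ref{app:exact}. \end{proof}

In the actual market, each person's willingness to take a role depends on his or her other opportunities, and these depend on everyone else's. The theorem replaces this interdependence by one number per type. By the next result, that number may be taken to be the number of singles.

\begin{theorem}\label{thm:bound}
The matching function $M$ of a role model is smooth and regular. Let $a^*$ be its equilibrium for an integer population $n\in\Pos$, and let $\hat\sigma$ be the vector of the numbers of singles in any stable matching of the finite market. Then
\[
\E|\hat\sigma-a^*|\le(1+\sqrt2)\sqrt{d\,|n|}.
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:bound}. \end{proof}

\section{Large Markets}\label{sec:large}

Fix a role model with matching function $M$, and $t>0$. The \emph{circle market of size $N$} is the role model made of $\lfloor tN\rfloor$ copies of the role sets, called circles. Each copy carries the measures $\lambda_z/N$, and only roles in the same circle have contracts. Circles can be schools, workplaces or neighborhoods, and need not be observed. They overlap, since each person holds tickets in all of them.

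Let $a^*$ be the equilibrium of $tM$ at $n\in\Pos$. Put $g(a)=(a,tM(a))$, let $J$ be the Jacobian of $g$ at $a^*$, and let $H$ be the linear map $(a,\mu)\mapsto a+\overline\mu$. Let $\Sigma$ be the covariance matrix of $\hat M(a^*)$, and let $\Omega$ be block diagonal with blocks $\mathrm{diag}(a^*)$ and $t\Sigma$.

\begin{theorem}\label{thm:large}
Let $(\hat\sigma^N,\hat\mu^N)$ be the singles and the table of the circle market of size $N$, with populations $n^N$ such that $n^N/N\to n$.

$(i)$ $(\hat\sigma^N,\hat\mu^N)/N\to g(a^*)$ in probability. If, almost surely, the ticket market has a unique stable matching at every $a$, then the convergence is uniform over all stable matchings of the circle market.

$(ii)$ If $n^N=Nn+O(1)$, then with $\Pi=I-J(HJ)^{-1}H$,
\[
\sqrt N\big((\hat\sigma^N,\hat\mu^N)/N-g(a^*)\big)\Rightarrow\mathcal N(0,\Pi\Omega\Pi').
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:large}. \end{proof}

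The randomness here is that of an entire finite market, as recorded in vital statistics. Estimation can use the residual $\sqrt N\big(\hat\mu^N/N-tM(\hat\sigma^N/N)\big)$. By the delta method it is asymptotically normal, with covariance $t\Sigma+t^2DM\,\mathrm{diag}(a^*)\,DM'$, where $DM$ is the Jacobian of $M$ at $a^*$.

\section{Coherent Matching Functions}\label{sec:char}

\subsection{Characterization}

\begin{defn}\label{def:coh}
A regular matching function $M$, with equilibrium $a(n)$, is \emph{coherent} if there are sampling models $\Sm_m$ and numbers $N_m\to\infty$ with the following property. For all integer populations with $n^m/N_m\to n\in\Pos$, the table of $\Sm_m$ divided by $N_m$ converges in probability to $M(a(n))$. It is \emph{coherent at every level} if $tM$ is coherent for every $t>0$.
\end{defn}

The definition involves no logit assumption. Allowing independent pair-specific shocks does not enlarge the class. Neither does allowing compact sets of contracts, such as continuous transfers, if convergence is then required of all stable outcomes. Appendix \ref{app:char} proves both facts.

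Let $\C$ be the closure, for locally uniform convergence on $\Pos$, of the set of functions $a\mapsto cP_\Sm(ra)$, where $\Sm$ is a sampling model and $c,r>0$.

\begin{theorem}\label{thm:char}
A regular matching function is coherent at every level if and only if it belongs to $\C$. In that case the models $\Sm_m$ can be taken to be circle markets.
\end{theorem}
\begin{proof} See Appendix \ref{app:char}. \end{proof}

The argument of a Poisson table is a vector of \emph{populations}, whereas that of a matching function is a vector of \emph{singles}. The theorem says that any relation between populations and expected marriages in one market is the relation between singles and marriages in another. Up to scaling and limits there are no others. It also shows that logit tastes over roles entail no loss of generality for this purpose.

\begin{theorem}\label{thm:restr}
$(i)$ If $M\in\C$, then $M_z(a)/a_z$ is nonincreasing in the singles of each type of the same sex as $z$, including $z$, and nondecreasing in those of the other sex. Moreover, $|M(ra)|\ge\frac r2|M(a)|$ for every positive integer $r$.

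$(ii)$ If $M\neq0$ is coherent and homogeneous of degree $\nu$, then $1\le\nu\le2$.

$(iii)$ If $(t_{xy}M_{xy})$ is coherent for every positive array $(t_{xy})$, then each $M_{xy}$ depends only on $(a_x,a_y)$.
\end{theorem}
\begin{proof} See Appendix \ref{app:restr}. \end{proof}

For instance, $(a_xa_y)^{1/4}$ satisfies Assumption 1 of CCGW but is not coherent.

\subsection{The parameter-free approach}

CCGW compute counterfactuals without estimation under two assumptions. Parameters must multiply the matching function cell by cell, and the remaining factor must be Cobb--Douglas in the singles of all types. By theorem \ref{thm:restr}$(iii)$, the first assumption already forces IIA on a coherent family when the multipliers are unrestricted. The second leads to a complete classification.

\begin{theorem}\label{thm:cd}
Let $M_{xy}(a)=f_{xy}\prod_{z\in\Z}a_z^{\kappa_{xyz}}$, with $f_{xy}>0$ and real exponents. Then $M$ is regular and coherent at every level if and only if, for all $x$ and $y$,
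\[
M_{xy}(a)=f_{xy}\,a_x^{k_{xy}}a_y^{l_{xy}}\quad\text{with}\quad 0<k_{xy},l_{xy}\le1\le k_{xy}+l_{xy}.
\]
In that case $M$ is generated by circle markets with at most one contract per pair of roles, and the convergence holds for all their stable matchings.
\end{theorem}
\begin{proof} See Appendix \ref{app:cd}. \end{proof}

Scale effects inside this triangle are therefore not evidence of peer effects. Exponents outside it require something that sampling models exclude, such as externalities or traits that respond to the population. The theorem also shows that the Choo--Siow function arises with no transfers. Reading the degree of transferability off the best-fitting matching function thus relies on restrictions on unobserved tastes.

\section{Conclusion}\label{sec:con}

With logit tastes over latent roles, the man-optimal table of a finite market is in law the equilibrium of a random matching function. This explains why matching functions appear well beyond separable models. It also determines which regular matching functions are coherent at every level. The general condition is membership in a closed cone, which we made explicit for Cobb--Douglas functions. We do not claim that the inequalities of theorem \ref{thm:restr}$(i)$ describe the whole cone, and our results do not cover dynamic matching functions.

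\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Angelis, G. and Y. Bramoull\'e (2026). The matching function: a unified look into the black box. arXiv:2605.09747.

Arnosti, N. (2022). A continuum model of stable matching with finite capacities. arXiv:2205.12881.

Buck, M., C. Chan and D. Robbins (2002). On the expected value of the minimum assignment. \emph{Random Structures and Algorithms} 21.

Chen, L., E. Choo, A. Galichon and S. Weber (2021). Matching function equilibria with partial assignment: existence, uniqueness and estimation. arXiv:2102.02071.

Chiappori, P.-A., D. L. Nguyen and B. Salani\'e (2026). The econometrics of matching with transferable utility: a progress report. arXiv:2604.16127.

Choo, E. and A. Siow (2006). Who marries whom and why. \emph{Journal of Political Economy} 114.

Crawford, V. (1991). Comparative statics in matching markets. \emph{Journal of Economic Theory} 54.

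Dagsvik, J. (1994). Discrete and continuous choice, max-stable processes, and independence from irrelevant attributes. \emph{Econometrica} 62.

Dagsvik, J. (2000). Aggregation in matching markets. \emph{International Economic Review} 41.

Dupuy, A. and A. Galichon (2014). Personality traits and the marriage market. \emph{Journal of Political Economy} 122.

Fleiner, T. (2003). A fixed-point approach to stable matchings and some applications. \emph{Mathematics of Operations Research} 28.

Galichon, A., S. Kominers and S. Weber (2019). Costly concessions: an empirical framework for matching with imperfectly transferable utility. \emph{Journal of Political Economy} 127.

Houthakker, H. (1955). The Pareto distribution and the Cobb--Douglas production function in activity analysis. \emph{Review of Economic Studies} 23.

Irving, R. and P. Leather (1986). The complexity of counting stable marriages. \emph{SIAM Journal on Computing} 15.

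Last, G. and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Mauras, S. (2020). Two-sided random matching markets: ex-ante equivalence of the deferred acceptance procedures. arXiv:2005.08584.

Menzel, K. (2015). Large matching markets as two-sided demand systems. \emph{Econometrica} 83.

Mourifi\'e, I. and A. Siow (2021). The Cobb--Douglas marriage matching function: marriage matching with peer and scale effects. \emph{Journal of Labor Economics} 39.

Pittel, B. (1992). On likely solutions of a stable marriage problem. \emph{Annals of Applied Probability} 2.

Shimer, R. (2007). Mismatch. \emph{American Economic Review} 97.
\par\endgroup

\appendix
\section{Proofs}

\subsection{Preliminaries}

We use two facts about a Poisson process $\Psi$ with intensity $\pi$ (Last and Penrose 2017, chapters 4 and 18). The \emph{Mecke formula} states that, for $F\ge0$,
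\[
\E\sum_{\tau_1,\dots,\tau_r\in\Psi\text{ distinct}}F(\tau,\Psi)=\int\E F(\tau,\Psi\cup\{\tau_1,\dots,\tau_r\})\,\pi^r(d\tau).
\]
The \emph{Poincar\'e inequality} states that, for square-integrable $F$,
\[
\mathrm{Var}\,F(\Psi)\le\E\int\big(F(\Psi\cup\{\tau\})-F(\Psi)\big)^2\,\pi(d\tau).
\]
We also use the classical comparative statics of stable matching (see Crawford 1991), in the following form.

\begin{lemma}\label{lem:path}
Consider two finite one-to-one markets with the same agents, contracts and strict rankings. Each agent accepts the contracts above a cutoff, which may depend on the market. Take a stable matching of each. Every path in their symmetric difference has an endpoint whose contract is unacceptable to it in the other market.
\end{lemma}
\begin{proof}
The symmetric difference consists of alternating paths and cycles. Let a path have agents $i_0,\dots,i_r$ and contracts $e_1,\dots,e_r$, and suppose that $i_0$ accepts $e_1$ in both markets. Then $i_0$ desires $e_1$ in the matching that omits it. If $i_{p-1}$ desires $e_p$ in the matching that omits it and $p<r$, stability forces $i_p$ to prefer $e_{p+1}$ to $e_p$. By induction, $i_{r-1}$ desires $e_r$ in the matching that omits it. There $i_r$ is unmatched, so $i_r$ must find $e_r$ unacceptable.
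\end{proof}

The endpoints are the agents married in exactly one of the matchings. Three consequences follow.

(a) All stable matchings of a market marry the same agents.

(b) Treat an absent agent as one who accepts nothing. An entrant who stays unmarried changes nobody's marital status. An entrant who marries changes that of exactly one other agent. By parity, either an agent of the other sex becomes married or one of the same sex becomes unmarried.

(c) For the ticket markets at any $a$ and $a'$,
\begin{equation}\label{eq:sign}
\sum_z\mathrm{sgn}(a_z-a'_z)\big(\hat M_z(a)-\hat M_z(a')\big)\ge0.
\end{equation}
Indeed, on each path the endpoint given by the lemma contributes $1$, and the other contributes at least $-1$.

Taking expectations in \eqref{eq:sign} gives, for every $t>0$,
\begin{equation}\label{eq:acc}
|a-a'|\le\big|a+t\overline M(a)-a'-t\overline M(a')\big|.
\end{equation}
By \eqref{eq:approx}, this inequality extends to every $M\in\C$.

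\subsection{Proof of theorem \ref{thm:exact}}\label{app:exact}

\underline{Step 1. A family of markets.}
Divide each type $z$ among \emph{owners} $i$ with integer capacities $q_i\ge1$ that sum to $n_z$. Each owner has an independent ticket process. Besides marriage contracts between two tickets, regard each ticket of role $0$ as a \emph{single contract}. The \emph{cost} of a contract to its ticket $(\xi,s)$ is $se^{-U}$, $se^{-V}$ or $s$, as appropriate. Almost surely all the costs of an owner are distinct. An \emph{allocation} $A$ is a set of contracts that uses each ticket at most once, and exactly $q_i$ tickets of each owner $i$.

Given $A$, let $\theta_i$ be the largest cost paid by the male owner $i$. The \emph{level} of one of his tickets is its cost in $A$ if it is used, and $\theta_i$ otherwise. An \emph{offer} is either a marriage contract whose cost to its male ticket is below that ticket's level, or a female single contract outside $A$. For a female owner $j$, let $\theta_j$ be the least cost to her of an offer on one of her unused tickets. Call $A$ \emph{stable} if:
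\begin{itemize}
\item[(S1)] each unused single contract of a male owner $i$ costs more than $\theta_i$;
\item[(S2)] each offer on a used female ticket costs that ticket more than its contract in $A$;
\item[(S3)] each contract in $A$ of a female owner $j$ costs her less than $\theta_j$.
\end{itemize}

When all capacities equal one, these are the stable matchings among the individuals.

When each type has a single owner, a stable $A$ consists of a stable matching of the ticket market at $\theta=\theta(A)$ and the single contracts counted by $\hat S(\theta)$. By (a), $\theta(A)$ solves \eqref{eq:rmfe}. Conversely, let $a$ solve \eqref{eq:rmfe}. The man-optimal matching at $a$ and the single contracts counted by $\hat S(a)$ form an allocation $A$ with $\theta_x\le a_x$. Its marriage offers are desired by their male tickets at $a$. Hence $\theta_y\ge a_y$ and $A$ is stable, with $\theta(A)\preceq a$.

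\medskip\noindent\underline{Step 2. Existence.}
Let $L_i$ be the cost of the $(q_i+1)$th cheapest single contract of owner $i$. Let $\mathcal E$ be the set of contracts that cost each of their owners at most $L_i$. It is finite because $U,V\le B$. A stable allocation has $\theta_i\le L_i$ for every owner, so it is contained in $\mathcal E$.

We apply the matroid kernel theorem of Fleiner (2003). Given two linearly ordered matroids on a finite set, there is a common independent set $A$ such that each other element is spanned, in one of the matroids, by the elements of $A$ that precede it in that matroid's order. Let the independent sets of the male matroid on $\mathcal E$ be those that use each male ticket at most once and at most $q_i$ tickets of each male owner. Order each owner's contracts by cost, and define the female matroid likewise.

We obtain a set $A$ such that every other contract of $\mathcal E$ is dominated on one side. That is, its ticket is used more cheaply, or its owner has $q_i$ cheaper contracts in $A$. Every owner has an unused single contract in $\mathcal E$, so every owner is full. Contracts outside $\mathcal E$ are then dominated as well. Domination of male single contracts gives (S1). An offer cannot be dominated on the male side, which gives (S2) and (S3).

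\medskip\noindent\underline{Step 3. Rotations.}
Let $A$ be stable, and let $e\in A$ use a ticket $\tau$ of the female owner $j$. Let $o(e)$ be her cheapest offer among those on $\tau$ and those on her unused tickets. Suppose that $o(e)$ is a marriage contract, with a ticket $\tau'$ of the male owner $i$. If $\tau'$ is used, $e$ \emph{points} to the contract of $A$ that uses it. Otherwise $e$ points to the costliest contract of $i$ in $A$. There are no other pointers. Call $A$ \emph{acyclic} if the pointers have no cycle, counting loops as cycles.

A cycle contains only marriage contracts, because male single contracts point nowhere and nothing points to a female one. Replace each $e$ on a cycle by $o(e)$, and call the result $A'$. On the female side $o(e)$ takes the place of $e$, and on the male side it takes the place of the successor of $e$. Successors along a cycle are distinct. So each owner takes at most one new ticket, and $A'$ is an allocation.

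No male level rises, and the total male cost falls. Thus (S1) persists, and every offer at $A'$ was an offer at $A$. Since $o(e)$ was the cheapest offer on its female ticket, (S2) persists. If $j$ takes no new ticket, her costs stay below the old $\theta_j$, and $\theta_j$ does not fall. If she takes one, its cost is the old $\theta_j$, and all remaining offers on her unused tickets cost more. This includes the offers on the ticket that she dropped. Hence (S3) persists, and $\theta(A')\preceq\theta(A)$.

There are finitely many stable allocations. So from any of them we reach an acyclic one, without raising any male level and without raising $\theta$ in the order $\preceq$.

\medskip\noindent\underline{Step 4. Unit capacities.}
Let all capacities equal one, let $A$ be stable and acyclic, and let $A'$ be stable. Let $\mathcal I$ be the men who strictly prefer $A'$, and $\mathcal J$ the women who strictly prefer $A$. By stability, $A'$ marries $\mathcal I$ into $\mathcal J$ and $A$ marries $\mathcal J$ into $\mathcal I$. Both maps are therefore bijections.

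Take $j\in\mathcal J$, with contract $e\in A$. Her contract in $A'$ is an offer at $A$. So $o(e)$ is either that contract or a cheaper one. In the second case $o(e)$ is not an offer at $A'$. It is then a marriage contract, whose man prefers $A'$ to $o(e)$ and $o(e)$ to $A$. In both cases the man of $o(e)$ is in $\mathcal I$, so $e$ points to the contract of a woman in $\mathcal J$. As there is no cycle, $\mathcal J$ and $\mathcal I$ are empty. With Steps 2 and 3, this shows that the man-optimal matching is the unique acyclic stable allocation.

\medskip\noindent\underline{Step 5. Invariance.}
Let $\Lambda(\mu)$ be the expected number of stable allocations with table $\mu$, and $\Lambda^0(\mu)$ the expected number of acyclic ones. \emph{We claim that neither depends on the division into owners.}

Give type $z$ a set of $n_z$ numbered slots, of which $q_i$ belong to owner $i$. The used tickets of an allocation can be placed in the slots in $\prod_iq_i!$ ways. A \emph{pattern} specifies a role for each slot, a pairing of the slots with nonzero roles, and a contract for each pair.

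By the Mecke formula, $\Lambda(\mu)$ is $1/\prod_iq_i!$ times an integral over the patterns with table $\mu$ and over the values $s_p$ of the slots $p$. The integrand is the probability of stability when the unused tickets form independent ticket processes. The same holds for $\Lambda^0(\mu)$, with acyclicity added. Changing variables from $s_p$ to the costs $c_p$ produces a factor that depends only on the pattern. We fix a pattern and evaluate the rest.

\emph{Male owners.} A used male ticket offers the contracts that pay it more than its current one, whatever its cost $c_p$. So the costs of owner $i$ matter only through their maximum $\theta_i$ and the slot that attains it. Integrating out the other costs and dividing by $q_i!$ leaves the measure $\theta_i^{q_i-1}d\theta_i/(q_i-1)!$, with a uniformly distributed costliest slot.

For the owners of type $x$, write $\alpha_x=\sum_i\theta_i$ and $\omega_i=\theta_i/\alpha_x$. Then
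\[
\prod_{i}\frac{\theta_i^{q_i-1}\,d\theta_i}{(q_i-1)!}
=\frac{\alpha_x^{n_x-1}\,d\alpha_x}{(n_x-1)!}\times\mathrm{Dirichlet}_{(q_i)}(d\omega).
\]
Fix the $\alpha_x$. Replace each unused ticket $(\xi,s)$ of $i$ by $(\xi,\rho)$, with $\rho=s/\theta_i$, and superpose the results into a process $\Psi$. On type $x$, it is Poisson with intensity $\alpha_x(\lambda_x+\delta_0)(d\xi)\,d\rho$. Its law depends neither on $\omega$ nor on the division. Given $\Psi$ and $\omega$, its points have independent owners, with probabilities $\omega_i$. Such a point offers a contract if and only if $\rho<e^U$. Hence $\Psi$ determines (S1) and the offers made to each female role. We now fix $\Psi$.

\emph{Female owners.} Let $v(\xi)$ be the largest $e^V$ among the offers to role $\xi$. Put $v(\xi)=0$ if there is none, and $v(0)=1$. For an owner $j$ of type $y$, the costs $s/v(\xi)$ of her unused tickets form a Poisson process of rate $\Gamma_y=1+\int v\,d\lambda_y$, with independent marks. So $\theta_j$ is exponential with rate $\Gamma_y$. The source of the offer that attains it is a male ticket or singlehood. This source is independent of $\theta_j$, independent across owners, and has a law that depends on $j$ only through $y$.

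For a married female slot $p$, with role $\xi_p$ and payoff $V_p$, let $\beta_p=v(\xi_p)e^{-V_p}$. For a single one let $\beta_p=0$. Condition (S2) says that all $\beta_p<1$, which does not involve the division. Condition (S3) says that $c_p<\theta_j$. Integrating over these costs gives a factor $\theta_j^{q_j}$, and makes the ratios $c_p/\theta_j$ independent and uniform. The offer $o(e)$ of slot $p$ lies on the slot's own ticket if and only if $c_p/\theta_j<\beta_p$. So these events are independent coin tosses with probabilities $\beta_p$. The owners of type $y$ contribute the weight
\[
\prod_j\frac{\E\,\theta_j^{q_j}}{q_j!}=\prod_j\Gamma_y^{-q_j}=\Gamma_y^{-n_y}.
\]
This proves the claim for $\Lambda$.

\emph{Acyclicity.} Fix the coin tosses as well. It remains to show that the probability of acyclicity does not depend on the division. Condition on $\omega$ for the moment. A pointer passes through some of the following intermediate vertices, in this order: a female owner, who selects the source of her offer; an unused male ticket, which selects its owner; a male owner, who selects his costliest slot. Only finitely many male tickets make offers, and all these selections are independent.

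Let $W$ be the adjacency matrix of the graph on the contracts and the intermediate vertices. Each vertex has at most one outgoing edge. If there is no cycle, $W$ is nilpotent and $\det(I-W)=1$. Otherwise the indicator of a cycle is a left null vector of $I-W$. The rows of $W$ are independent, so the probability of acyclicity is $\det(I-\E W)$. The block of intermediate vertices is strictly triangular. Taking its Schur complement gives $\det(I-Q)$, where $Q_{ee'}$ is the probability that $e$ points to $e'$. Now
\[
Q=Q^0+\sum_{x\in\X}\gamma_xw_x'.
\]
Here $Q^0_{ee'}$ is the probability that $o(e)$ comes from the male ticket of $e'$, and $\gamma_x(e)$ is the probability that it comes from an unused ticket of type $x$. Neither depends on $\omega$ or on the division. The entry $w_x(e')$ is $\omega_i/q_i$ if $e'$ belongs to an owner $i$ of type $x$, and zero otherwise.

Each $\gamma_xw_x'$ has rank at most one, so $\det(I-Q)$ is affine in each $w_x$. The $w_x$ are independent, and $\E\,\omega_i/q_i=1/n_x$. Averaging over $\omega$ therefore replaces $w_x$ by the uniform distribution on the contracts of type $x$. The result does not depend on the division, which proves the claim.

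\medskip\noindent\underline{Step 6. Conclusion.}
By Step 4, $\Lambda^0$ is the law of the man-optimal table among the individuals. Now give each type a single owner. The number of acyclic stable allocations is at least one, and by Step 5 its mean is one. So almost surely there is exactly one, say $A^*$, and its table has law $\Lambda^0$.

By Steps 1 and 3, $\hat a=\theta(A^*)$ is the least solution of \eqref{eq:rmfe}. The man-optimal matching at $\hat a$ gives a stable allocation $A$, which uses the same tickets as $A^*$ by (a). By Step 3, no male ticket pays more in $A^*$ than in $A$. Since $A^*$ is also stable at $\hat a$, we get $A^*=A$. Its table is therefore $\hat M(\hat a)$. \qed

\subsection{Proof of theorem \ref{thm:bound}}\label{app:bound}

\underline{Part $(i)$. Regularity.}
In the variable $s/a_z$, the table $\hat M(a)$ is a fixed function of Poisson processes on $\Xi_z\times(0,e^B]$, whose total intensities are $a_ze^B\lambda_z(\Xi_z)$. It is bounded by their number of points. Conditioning on these numbers expresses $M$ as an exponential times an everywhere convergent power series. So $M$ is smooth on the closed orthant, and $M_z(a)=0$ when $a_z=0$.

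On $\prod_z[0,n_z]$, the function $a_z+tM_z(a)-n_z$ is negative when $a_z=0$ and nonnegative when $a_z=n_z$. The Poincar\'e--Miranda theorem gives an equilibrium, which is positive. It is unique by \eqref{eq:acc}.

\medskip\noindent\underline{Part $(ii)$. The bound.}
Let $\hat F(a)$ be the right side of \eqref{eq:rmfe}. Each $\hat S_z$ is a nondecreasing function of $a_z$ alone. So \eqref{eq:sign} implies that every solution $a$ of \eqref{eq:rmfe} satisfies, for any $a'$,
\begin{equation}\label{eq:path}
|\hat S(a)-\hat S(a')|\le|n-\hat F(a')|.
\end{equation}
Take $a'=a^*$, for which $\E\hat F(a^*)=n$. By (b), adding a ticket changes $\hat F(a^*)$ by a vector of squared Euclidean norm at most $2$. There is no change unless the ticket marries or is counted by $\hat S(a^*)$. The Poincar\'e inequality and the Mecke formula give $\sum_z\mathrm{Var}\,\hat F_z(a^*)\le2|n|$. Also $\sum_z\mathrm{Var}\,\hat S_z(a^*)=|a^*|\le|n|$. By Cauchy--Schwarz,
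\[
\E|\hat S(\hat a)-a^*|\le\sqrt{2d|n|}+\sqrt{d|n|}.
\]
By theorem \ref{thm:exact} and (a), $\hat\sigma$ has the law of $\hat S(\hat a)$. \qed

\subsection{Proof of theorem \ref{thm:large}}\label{app:large}

The ticket market of the circle market at $Na$ consists of $\lfloor tN\rfloor$ independent copies of the original ticket market at $a$. Let $\hat M^c(a)$ be their tables, and put
\[
G_N(a)=\frac1N\Big(\hat S(Na),\sum_c\hat M^c(a)\Big).
\]
System \eqref{eq:rmfe} becomes $HG_N(a)=n^N/N$. By theorem \ref{thm:exact}, $(\hat\sigma^N,\hat\mu^N)/N$ has the law of $G_N(\hat a)$, where $\hat a$ is now the least solution of this system.

Fix $\bar a>\max_za^*_z$. For a cube $D\subset(0,\bar a]^\Z$ of side $\delta$, let $\Delta_D$ be the largest value of $|\hat M(a)-\hat M(a')|$ on $D$. It is at most the Poisson number $T$ of tickets with $s\le e^B\bar a$. It vanishes unless one of at most $KT^2$ costs falls in the corresponding side of $D$. Given the roles, the values $s$ are uniform, so each cost does so with probability at most $\delta/\bar a$. Since $\Delta_D$ is an integer, there is a constant $C$ with
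\begin{equation}\label{eq:osc}
\E\Delta_D\le\E\Delta_D^2\le C\delta.
\end{equation}

\noindent\underline{Part $(i)$.}
By \eqref{eq:path}, every solution $a$ satisfies
\begin{equation}\label{eq:loc}
N^{-1}|\hat S(Na)-\hat S(Na^*)|\le|n^N/N-HG_N(a^*)|.
\end{equation}
The $\hat S_z$ are Poisson counting processes, and all the summands have exponential moments. Fix $\delta>0$. By Chernoff's bound, outside an event of exponentially small probability, the right side of \eqref{eq:loc} is below $\delta/2$, while $\hat S_z/N$ moves by more than $\delta/2$ between $Na_z^*$ and $N(a_z^*\pm\delta)$. All solutions then lie in the cube of side $2\delta$ around $a^*$.

Apply Chernoff's bound also to $G_N(a^*)$ and to the sum of the oscillations on this cube. By \eqref{eq:osc}, for every $\varepsilon>0$ the event $\mathcal B_N$ that some solution has $|G_N(a)-g(a^*)|>\varepsilon$ has exponentially small probability. This proves the first statement.

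Suppose that ticket markets have unique stable matchings. With one owner per type, a stable allocation is then determined by $\theta$, whose coordinates are costs of contracts in $\mathcal E$. So there are at most $|\mathcal E|^d$ stable allocations. By the invariance of $\Lambda$, the expected number of stable matchings among the individuals that deviate by more than $\varepsilon$ is at most $\E[|\mathcal E|^d\mathbf 1_{\mathcal B_N}]$.

The $L_z$ are gamma variables of shape $O(N)$. Given them, the number of tickets with nonzero role and $s\le e^BL_z$ is Poisson with mean $O(\max_zL_z)$. So each moment of $|\mathcal E|$ grows polynomially in $N$, and the bound tends to zero by Cauchy--Schwarz.

\medskip\noindent\underline{Part $(ii)$.}
The right side of \eqref{eq:loc} is now $O_p(N^{-1/2})$, so $\hat a-a^*=O_p(N^{-1/2})$. Fix $R$ and $\varepsilon$. Cover the set $|a-a^*|\le R/\sqrt N$ by cubes of side $\varepsilon/\sqrt N$, whose number does not depend on $N$.

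At the center $a$ of each cube, $\sqrt N(G_N(a)-G_N(a^*))$ has mean $\sqrt NJ(a-a^*)+o(1)$, and by \eqref{eq:osc} its variance tends to zero. Within a cube, the oscillation of $\sqrt NG_N$ is bounded by $N^{-1/2}$ times the sum of the Poisson increments and of the copies of $\Delta_D$. By \eqref{eq:osc} again, this bound has mean $O(\varepsilon)$ and vanishing variance. Since $\varepsilon$ and $R$ are arbitrary,
\[
G_N(\hat a)=G_N(a^*)+J(\hat a-a^*)+o_p(N^{-1/2}).
\]
The matrix $HJ$ is invertible by \eqref{eq:acc}. Apply $H$, use $HG_N(\hat a)=Hg(a^*)+O(1/N)$, and solve for $\hat a-a^*$. This gives
\[
G_N(\hat a)-g(a^*)=\Pi\big(G_N(a^*)-g(a^*)\big)+o_p(N^{-1/2}).
\]
Finally $\sqrt N(G_N(a^*)-g(a^*))\Rightarrow\mathcal N(0,\Omega)$ by the classical central limit theorem. \qed

\subsection{Proof of theorem \ref{thm:char}}\label{app:char}

\underline{Part $(i)$. Necessity.}
Let $a^t(n)$ be the equilibrium of $tM$, and let $\Sm_m$ and $N_m$ generate $tM$. Take real vectors $n^m\to n$. Poisson populations with means $N_mn^m$, divided by $N_m$, converge to $n$ in $L^2$. They bound the table, so
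\[
N_m^{-1}P_{\Sm_m}(N_mn^m)\longrightarrow tM(a^t(n)).
\]
Convergence along every convergent sequence implies locally uniform convergence. Hence $M\circ a^t\in\C$.

Let $n$ range over a compact subset of $\Pos$, and let $\delta$ be small. For all small $t$, uniformly in $n$, the map $a\mapsto n-t\overline M(a)$ sends the closed ball of radius $\delta$ around $n$ into itself. By Brouwer's theorem and uniqueness, $a^t(n)$ lies in that ball. So $M\circ a^t\to M$ locally uniformly as $t\to0$, and $M\in\C$.

\medskip\noindent\underline{Part $(ii)$. Sufficiency.}
As $\C$ is a cone, it suffices to show that a regular $M\in\C$ is coherent. By \eqref{eq:approx}, $M$ is a locally uniform limit of functions $M^m$, each a positive multiple of the matching function of a role model. Let $a(n)$ and $a^m(n)$ be the equilibria. By \eqref{eq:acc} they are Lipschitz in $n$, and
\[
|a^m(n)-a(n)|\le\big|\overline{M^m}(a(n))-\overline M(a(n))\big|.
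\]
So $M^m(a^m(n))\to M(a(n))$ locally uniformly.

Theorem \ref{thm:large}$(i)$ holds along every convergent sequence of populations, hence uniformly on compact sets. We can therefore choose $N_m\ge m$ so that, for all populations in $N_m[1/m,m]^\Z$, the rescaled table of the circle market for $M^m$ is within $1/m$ of its limit with probability at least $1-1/m$. These markets satisfy definition \ref{def:coh}. If their ticket markets have unique stable matchings, the same choice can be made for all stable matchings at once. \qed

\medskip\noindent\underline{The scope of definition \ref{def:coh}.}
Consider a sequence of more general models. It suffices to imitate the $m$th by a sampling model, with probability at least $1-1/m$, on each of the finitely many populations of size at most $mN_m$.

Suppose first that pairs have independent uniform shocks. Give each man a uniform index $\iota\in\{1,\dots,L\}$ and a uniform label $\ell$. Give each woman independent uniform variables $\zeta_1,\dots,\zeta_L$, and use $\zeta_\iota+\ell$ modulo $1$ as the shock of the pair. The shocks faced by any one person are independent, so no ties are created. All shocks are independent when the men's indices are distinct, which has probability tending to one as $L\to\infty$.

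Suppose next that the sets of contracts are compact subsets of $\mathbb{R}_+^2$. Approximate them in Hausdorff distance by finite grids in $\mathbb{R}_{++}^2$, perturbed by pair-specific shocks to remove ties. A limit of stable outcomes is stable, since strict blocking is an open condition. There are finitely many tables. So almost surely, for all fine enough grids, the man-optimal table is a stable table of the original market.

\subsection{Proof of theorem \ref{thm:restr}}\label{app:restr}

\underline{Part $(i)$.}
The properties survive scaling and limits, so we may take $M=P_\Sm$. By the Mecke formula, $M_z(a)/a_z$ is the probability that an added individual of type $z$ marries. By (b), it falls with entrants of the same sex and rises with entrants of the other sex.

A stable matching is maximal in the graph of pairs that have a contract. So it is at least half as large as any matching in that graph. The market at $ra$ is a union of $r$ independent markets at $a$, whose stable matchings together form a matching. This gives the inequality.

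\medskip\noindent\underline{Part $(ii)$.}
Replacing $N_m$ by $cN_m$ shows that $M(ca)/c=c^{\nu-1}M(a)$ is coherent for every $c>0$. If $\nu\ne1$, then $M$ is coherent at every level, so $M\in\C$. Scaling one sex at a time, part $(i)$ gives $r/2\le r^\nu\le r^2$ for all positive integers $r$.

\medskip\noindent\underline{Part $(iii)$.}
Every $(t_{xy}M_{xy})$ is coherent at every level, and so lies in $\C$. Let all multipliers but one tend to zero. The function whose only nonzero cell is $M_{xy}$ lies in $\C$, and both its margins at $x$ and $y$ equal $M_{xy}$. By part $(i)$, $M_{xy}$ is both nonincreasing and nondecreasing in $a_z$ for $z\ne x,y$. \qed

\subsection{Proof of theorem \ref{thm:cd}}\label{app:cd}

\underline{Part $(i)$. Necessity.}
By theorem \ref{thm:char}, $M\in\C$, and we apply theorem \ref{thm:restr}$(i)$. For every $x'\in\X$, the margin $M_y$ stays bounded as $a_{x'}\to0$, so $\kappa_{xyx'}\ge0$. For $x'\ne x$, the margin $M_x$ stays bounded as $a_{x'}\to\infty$, so $\kappa_{xyx'}=0$. The ratio $M_x/a_x$ stays bounded as $a_x\to\infty$, so $k_{xy}=\kappa_{xyx}\le1$. The same arguments apply to women.

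Suppose that $k_{xy}=0$. Take $n_x<f_{xy}$ and $n_y\ge1+|n_\X|$. An equilibrium would have $a_y\ge1$, and hence $M_{xy}>n_x$, which is impossible. So $k_{xy}>0$, and likewise $l_{xy}>0$.

Finally, let all coordinates other than $a_x$ and $a_y$ tend to zero in $|M(ra)|\ge\frac r2|M(a)|$. This gives $r^{k_{xy}+l_{xy}}\ge r/2$ for every positive integer $r$, so $k_{xy}+l_{xy}\ge1$.

\medskip\noindent\underline{Part $(ii)$. Sufficiency.}
Consider a finite sum of terms $c\,h(\alpha a_x,\beta a_y)$ with $c,\alpha,\beta>0$, each placed in its cell $xy$. If the coefficients $c$ are rational, we can repeat terms and assume that they are equal. Create one group for each term. For $r$ large, let a man of type $x$ belong to that group with probability $\alpha/r$, and a woman of type $y$ with probability $\beta/r$. Everyone belongs to at most one group. Allow marriages only within groups, with the contracts of example c). The sum then equals $cP_\Sm(ra)$. So all such sums and their limits belong to $\C$.

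Let $k,l<1<k+l$, and consider
\[
\int_0^\infty\!\!\int_0^\infty h(\alpha a_x,\beta a_y)\,\alpha^{-k-1}\beta^{-l-1}\,d\alpha\,d\beta=C_{kl}\,a_x^ka_y^l.
\]
The identity follows by a change of variables, and $C_{kl}>0$. To see that $C_{kl}$ is finite, use $h(\alpha,\beta)\le\min(\alpha,\beta,\alpha\beta)$. In the variables $p=\log\alpha$ and $q=\log\beta$, the integrand is at most $\exp\{\min(p,q,p+q)-kp-lq\}$. This decays exponentially in every direction, because $(k,l)$ is interior to the triangle with vertices $(1,0)$, $(0,1)$ and $(1,1)$.

The truncated integrals converge locally uniformly by Dini's theorem, and each is a locally uniform limit of Riemann sums. Exponents on the boundary of the triangle are limits of interior ones. Doing this in every cell shows that $M\in\C$.

The function $M$ is continuous on the closed orthant, and $M_z=0$ when $a_z=0$. So it is regular, by the argument of Appendix \ref{app:bound}. By theorem \ref{thm:char} it is coherent at every level.

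The role models obtained from these groups through example b) have at most one contract per pair of roles, and all women rank men by their labels. In a ticket market, the man with the highest label must therefore obtain his best mutually acceptable partner, if he has one, and so on down the list. The stable matching of every ticket market is thus unique, and the convergence holds for all stable matchings. \qed

\end{document}
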